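# Error Bounds for Differential Inclusions: Dependence on the Sobolev Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how local error bounds for a differential inclusion with endpoint constraints depend on the exponent of the space $W^{1,p}$ in which they are measured. The inclusion may be nonconvex and unbounded, and is assumed to be sub-Lipschitzian uniformly in time. We show that a linear error bound for one exponent $p>1$ implies a linear error bound for every larger exponent, including $\infty$. We then describe all the possible Hölder orders: a function $\Theta\colon(1,\infty)\to[0,1]$ gives the supremum of the orders of some such system if and only if $\frac{p}{p-1}(1-\Theta(p))$ is nonincreasing. For bounded inclusions the only further restrictions are that $\Theta(p)$ be nonincreasing and $p\Theta(p)$ nondecreasing. As an application, the normal cone condition of Bosch, Jourani and Henrion, assumed for a single $p\in(1,\infty)$, gives local controllability of these inclusions in $W^{1,\infty}$. This is false for $p=1$.

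**Key Words.** Error bounds, Hölder metric regularity, Differential inclusions, Local controllability.

**AMS Classification.** 49J53, 34A60, 93B05.

## 1. Introduction

Let $z$ be a solution of the system

$$\dot x(t)\in F(t,x(t))\quad\text{a.e. }t\in[0,1],\qquad (x(0),x(1))\in S, \tag{1}$$

and let $G(y)$ be the set of solutions of the inclusion for which $(x(0),x(1)+y)\in S$. An *error bound of order $\theta$ in $W^{1,p}$* is an inequality

$$d_p(x,G(y))\le\kappa\, d\big((x(0),x(1)+y),S\big)^{\theta}, \tag{2}$$

valid for small $y$ and for all solutions $x$ of the inclusion which are close to $z$ in $W^{1,p}$. Here $d_p$ is the distance in that space.

Bosch, Jourani and Henrion [4] gave a condition for linear error bounds ($\theta=1$) which uses limiting Fréchet normals and is valid in every Banach space. They applied it to (1) with an arbitrary finite $p\ge1$, and obtained local controllability in $W^{1,p}$ by taking $x=z$ in (2). Their theorem thus has a different hypothesis and a different conclusion for each $p$, although $p$ is not part of the system. What does an error bound for one exponent say about the others? In which ways can its order vary with $p$?

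The choice of $p$ has a concrete meaning. When $p$ is finite, a correction may be small in $W^{1,p}$ and still change the velocity greatly for a short time. Even when $F$ is bounded, comparing the norms only turns a linear bound in $W^{1,p}$ into a bound of order $p/q$ in $W^{1,q}$, $q>p$, and gives nothing for $q=\infty$.

We answer both questions for $p>1$, under the sub-Lipschitzian hypothesis (H) of Section 2. The loss just described does not occur: a linear error bound in $W^{1,p}$ implies a linear error bound in $W^{1,q}$ for all $q\in[p,\infty]$. More generally, let $\Theta(p)$ be the supremum of the orders $\theta\le1$ for which (2) holds, and let $p'=p/(p-1)$. Then

$$p\mapsto p'\,(1-\Theta(p))\quad\text{is nonincreasing on }(1,\infty). \tag{3}$$

Conversely, every function with values in $[0,1]$ which satisfies (3) comes from a Lipschitzian convex-valued inclusion with linear endpoint constraints. In particular, $\Theta$ need not be monotone or continuous. We also characterize the functions which come from bounded inclusions.

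Error bounds were used to study local controllability by Jourani [10]. Sufficient conditions for Hölder estimates are given by Frankowska [6] and by Frankowska and Quincampoix [7]. Recently Bivas and Minkov [2] derived a linear error bound, with velocities measured in $L^1$, from the controllability of a Clarke linearization. These are criteria in a given metric. The role of $p$ was examined by Boarotto and Lerario [3] for a topological property: the endpoint map of a bracket-generating control-affine system is a Hurewicz fibration for all $p$ below a critical value. We know of no earlier result which transfers an error bound for (1) to a stronger norm without loss, or which describes the possible orders.

The proof of the transfer combines three classical tools. They are the splitting of a function at a given height, as in real interpolation [1], Filippov's approximation scheme [5], and the iteration of Graves [8].

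Section 2 fixes the notation. The transfer theorem is proved in Section 3 and its converse in Section 4. Section 5 treats state constraints, weak sharp minima and local controllability. There we also show that, for bounded inclusions satisfying (H), the condition of [4] and local controllability can each cease to hold beyond any prescribed exponent. The linear error bound, which lies logically between them, is the same property for all $p\in(1,\infty)$.

## 2. Notation and Preliminaries

For $1\le p\le\infty$ the space $W^{1,p}=W^{1,p}([0,1],\mathbb R^n)$ carries the norm

$$\|x\|_p=|x(0)|+\|\dot x\|_{L^p},$$

and $p'$ is the conjugate exponent. These norms increase with $p$, and $\max_t|x(t)|\le\|x\|_1$. The distance to the empty set is $+\infty$, and $s^+=\max\{s,0\}$.

Replacing $F(t,x)$ by $F(t,x+z(t))-\dot z(t)$ and translating $S$, we assume from now on that $z=0$. The set $S$ is closed and contains $(0,0)$. Our hypothesis on $F$ is the following.

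**(H)** $F$ has nonempty closed values, is measurable in $t$, and satisfies $0\in F(t,0)$. There is a constant $k\ge1$ such that

$$d(v,F(t,x'))\le k(1+|v|)\,|x-x'|\qquad\text{for all }t,x,x'\text{ and }v\in F(t,x).$$

This is the sub-Lipschitzian property of Loewen and Rockafellar [11], with a constant independent of time. It allows, for instance, control-affine systems with unrestricted controls and Lipschitzian, pointwise linearly independent control fields. It is enough to assume the inequality for $x,x'$ in a ball around $0$, since we may compose $F$ with the projection onto that ball. We call $F$ *Lipschitzian* if the factor $1+|v|$ can be omitted, and *bounded* if its values lie in a fixed ball.

Let $C$ be the set of all absolutely continuous solutions of the inclusion, without endpoint constraints. Under (H) the function $d(v,F(t,x))$ is measurable in $t$ and continuous in $(x,v)$. Hence $C$ is closed in $W^{1,1}$.

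We allow more general residuals than the one in (2). Let $Y$ be a metric space, let $\bar y\in Y$, and let $f\colon C\times Y\to[0,\infty)$ satisfy

**(R)** $|f(x,y)-f(x',y)|\le L\|x-x'\|_1$ for some constant $L\ge1$, and $f(0,y)\to f(0,\bar y)=0$ as $y\to\bar y$.

Put $G(y)=\{x\in C:f(x,y)=0\}$. The *endpoint residual* is

$$f(x,y)=d\big((x(0),x(1)+y),S\big),\qquad Y=\mathbb R^n,\quad\bar y=0.$$

It is the residual used in all our examples.

For $0<\theta\le1$ we say that $\mathrm E(p,\theta)$ holds if there are $\kappa,r>0$ such that

$$d_p(x,G(y))\le\kappa f(x,y)^\theta\qquad\text{whenever }x\in C,\ \|x\|_p\le r,\ y\in B(\bar y,r).$$

This property implies the same one for every smaller order. The *order function* of the system is

$$\Theta(p)=\sup\{\theta\in(0,1]:\mathrm E(p,\theta)\text{ holds}\},\qquad 1<p<\infty,$$

with $\sup\emptyset=0$.

We need a form of Filippov's theorem [5]; see [9] for unbounded inclusions. We include the proof because the pointwise estimate matters here.

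**Lemma 1.** *Assume* (H) *and put $A_0=2ke^{6k}$. Let $\|w\|_1\le1$, let $\gamma(t)=d(\dot w(t),F(t,w(t)))$, and suppose that $\varepsilon:=\int_0^1\gamma\le1/A_0$. Then there is $x\in C$ with $x(0)=w(0)$ and*

$$|\dot x-\dot w|\le2\gamma+A_0\varepsilon(1+|\dot w|)\quad\text{a.e.}$$

*Proof.* Put $\lambda=2k(1+|\dot w|+\gamma)$ and $\Lambda(t)=\int_0^t\lambda\le6k$. Starting from $x_0=w$, let $x_{i+1}(0)=w(0)$ and let $\dot x_{i+1}(t)$ be a measurable choice of a point of $F(t,x_i(t))$ nearest to $\dot x_i(t)$. Then $|\dot x_1-\dot x_0|=\gamma$. We claim that

$$|\dot x_{i+1}-\dot x_i|\le\varepsilon\lambda\,\frac{\Lambda^{i-1}}{(i-1)!},\qquad i\ge1.$$

If this holds for all indices less than $i$, then

$$|x_i-x_{i-1}|\le\varepsilon\frac{\Lambda^{i-1}}{(i-1)!},\qquad|\dot x_i-\dot w|\le\gamma+\varepsilon e^{6k}\lambda.$$

The second inequality gives $k(1+|\dot x_i|)\le\lambda/2+k\varepsilon e^{6k}\lambda\le\lambda$. Since $\dot x_i\in F(t,x_{i-1})$, the claim for $i$ follows from (H).

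Thus $(x_i)$ converges in $W^{1,1}$ to some $x\in C$, and $|\dot x-\dot w|\le\gamma+\varepsilon e^{6k}\lambda$. As $A_0\varepsilon\le1$, this gives the stated estimate. □

## 3. Error Bounds in Stronger Norms

The first step is to remove the high part of a correction without leaving $C$.

**Lemma 2.** *Assume* (H) *and put $A=1+12kA_0$ and $r_0=1/(6kA_0)$. Let $x,x'\in C$ satisfy $\|x\|_1,\|x'\|_1\le r_0$. Set $h=\dot x'-\dot x$ and $\Delta=\|x'-x\|_1$. For every $M\ge\Delta$ there is $x''\in C$ such that $x''(0)=x'(0)$ and*

$$\|x''-x'\|_1\le A\int_{\{|h|>M\}}|h|, \tag{4}$$

$$|\dot x''-\dot x|\le A\big(\min\{|h|,M\}+\Delta(1+|\dot x|)\big)\quad\text{a.e.} \tag{5}$$

*Proof.* Let $Z=\{|h|>M+\Delta|\dot x|\}$ and $\delta=\int_Z|h|$, so that $\delta\le\Delta\le2r_0$. Define $w$ by $w(0)=x'(0)$, $\dot w=\dot x$ on $Z$, and $\dot w=\dot x'$ off $Z$. Then

$$\|w-x'\|_1=\delta,\qquad\|w-x\|_1\le\Delta,\qquad\|w\|_1\le1.$$

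Let $\gamma$ and $\varepsilon$ be as in Lemma 1. By (H),

$$\gamma\le k\Delta(1+|\dot x|)\le k|h|\quad\text{on }Z,\qquad\gamma\le k\delta(1+|\dot x'|)\quad\text{off }Z.$$

Hence $\varepsilon\le3k\delta\le1/A_0$, and $\gamma\le k\Delta(1+|\dot w|)$ almost everywhere.

Let $x''$ be the solution given by Lemma 1. Integrating the estimate of that lemma gives $\|x''-w\|_1\le4A_0\varepsilon\le12kA_0\delta$. This proves (4), because $Z\subset\{|h|>M\}$. Moreover,

$$|\dot w-\dot x|\le\min\{|h|,M\}+\Delta|\dot x|,$$

$$|\dot x''-\dot w|\le5kA_0\Delta\,(1+|\dot x|+|\dot w-\dot x|).$$

Since $\Delta\le1$, these two inequalities imply (5). □

**Theorem 3.** *Assume* (H) *and* (R). *Let $1<p<q\le\infty$ and $0<\theta\le1$, and suppose that*

$$\theta_q:=1-\frac{p'}{q'}(1-\theta)>0.$$

*Then $\mathrm E(p,\theta)\Longrightarrow\mathrm E(q,\theta_q)$.*

*Proof.* Let $\kappa,r$ be the constants of $\mathrm E(p,\theta)$. We may assume $\kappa\ge1$ and $r\le r_0/2$. Put $c=p'(1-\theta)$. Then $1-c\le\theta_q\le\theta$, and

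$$(1-c)(1-p)+p\theta=1,\qquad(1-c)\Big(1-\frac pq\Big)+\frac pq\,\theta=\theta_q. \tag{6}$$

Set $M_0=(2AL)^{1/(p-1)}(2\kappa)^{p'}\ge2\kappa$, and choose $\rho_0\in(0,1]$ with $2\kappa\rho_0^\theta\le r_0/2$.

Suppose that $x\in C$, $\|x\|_q\le r$, $y\in B(\bar y,r)$ and $f(x,y)\le\rho$, where $0<\rho\le\rho_0$. We claim that there is $x''\in C$ with

$$f(x'',y)\le\rho/2,\qquad\|x''-x\|_q\le4AM_0\rho^{\theta_q}. \tag{7}$$

Indeed, $\mathrm E(p,\theta)$ provides $x'\in G(y)$ with $\|x'-x\|_p\le2\kappa\rho^\theta$. Apply Lemma 2 with

$$M=M_0\rho^{1-c}\ge2\kappa\rho^\theta\ge\Delta.$$

By (R), (4) and the first identity in (6),

$$f(x'',y)\le LA\,M^{1-p}\|h\|_{L^p}^p\le LA\,M_0^{1-p}(2\kappa)^p\rho=\rho/2.$$

By the second identity in (6),

$$\big\|\min\{|h|,M\}\big\|_{L^q}\le M^{1-p/q}(2\kappa\rho^\theta)^{p/q}\le M_0\rho^{\theta_q}.$$

We also have $|x''(0)-x(0)|\le\Delta\le M_0\rho^{\theta_q}$ and $\|1+|\dot x|\|_{L^q}\le2$. So (5) completes the proof of (7).

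Now put $K=4AM_0/(1-2^{-\theta_q})$. By (R) there is $r_1\in(0,r/2]$ such that, for $x\in C$ with $\|x\|_q\le r_1$ and $y\in B(\bar y,r_1)$, the number $\rho=f(x,y)$ satisfies $\rho\le\rho_0$ and $K\rho^{\theta_q}\le r/2$. If $\rho=0$ there is nothing to prove. Otherwise repeated use of (7) gives $x_0=x,x_1,\dots$ in $C$ with

$$f(x_i,y)\le2^{-i}\rho,\qquad\|x_{i+1}-x_i\|_q\le4AM_0(2^{-i}\rho)^{\theta_q}.$$

Every step is permitted, since $\|x_i\|_q\le r_1+K\rho^{\theta_q}\le r$. The sequence converges in $W^{1,q}$ to an element of $G(y)$ at distance at most $K\rho^{\theta_q}$ from $x$. □

**Remark 4.** The constant $K$ grows like $\kappa^{p'}$, and for $\theta=1$, $q=\infty$ this power cannot be lowered. Take $F(t)=\mathbb R$ on $[0,\varepsilon]$, $F(t)=\{0\}$ elsewhere, and $S=\{(0,0)\}$. The best constants in $W^{1,p}$ and $W^{1,\infty}$ are of order $\varepsilon^{-1/p'}$ and $\varepsilon^{-1}$, respectively.

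Also, the constant $k$ in (H) cannot be replaced by an integrable function. For $F(t,x)=\{t^{-1/2}x\}$ and $S=\mathbb R\times\{0\}$, property $\mathrm E(p,1)$ holds for $p<2$, but $G(y)\cap W^{1,2}=\emptyset$ for $y\ne0$.

**Corollary 5.** *Assume* (H) *and* (R). *Then:*

(i) *$\Theta$ satisfies* (3).

(ii) *If $\mathrm E(p,1)$ holds for some $p>1$, then $\mathrm E(q,1)$ holds for all $q\in[p,\infty]$.*

(iii) *If $F$ is bounded, then $\Theta(p)$ is nonincreasing, $p\Theta(p)$ is nondecreasing, and the properties $\mathrm E(p,1)$, $1<p<\infty$, are all equivalent.*

*Proof.* Assertion (i) says that $\Theta(q)\ge1-(p'/q')(1-\Theta(p))$ for $p<q$. This is trivial when the right-hand side is nonpositive, and otherwise follows from Theorem 3 by letting $\theta\uparrow\Theta(p)$. Assertion (ii) is the case $\theta=1$ of that theorem.

If $F$ is bounded and $p<q<\infty$, there is $B$ such that

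$$\|x-x'\|_p\le\|x-x'\|_q\le B\|x-x'\|_p^{p/q}$$

for $x,x'\in C$ with $\|x-x'\|_p\le1$. Hence $\mathrm E(q,\theta)$ implies $\mathrm E(p,\theta)$, and $\mathrm E(p,\theta)$ implies $\mathrm E(q,\theta p/q)$. Together with (ii) this gives (iii). □

For unbounded inclusions the implication in (ii) cannot be reversed. A weaker norm has larger neighborhoods, and these may contain trajectories which cannot be corrected.

**Example 6.** Let $\psi$ be continuous and positive on $(0,1]$. Consider the Lipschitzian system

$$\dot\xi\in\mathbb R,\qquad\dot\lambda=(\xi-\psi(t))^+,\qquad\dot\eta=0,\qquad\dot\omega=\mathbf 1_{[1/2,1]}(t)\operatorname{sgn}(\eta)\,(|\eta|-|\lambda|)^+,$$

with $\xi(0)=\lambda(0)=\omega(0)=0$ and $\omega(1)=0$. The initial conditions can be restored at a cost proportional to the residual, so we consider only solutions which satisfy them.

Suppose $\psi(t)\ge rt^{1/p'}$ for some $r>0$. By Hölder's inequality, $\|x\|_p\le r$ implies $\lambda\equiv0$, and hence $\omega(1)=\eta/2$. Thus $\mathrm E(p,1)$ holds.

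If there is no such $r$, choose $t_i\to0$ with $\psi(t_i)t_i^{-1/p'}\to0$. Take $\eta=0$ and $\dot\xi=2\psi(t_i)t_i^{-1}\mathbf 1_{[0,t_i]}$. These solutions tend to $0$ in $W^{1,p}$, and $\lambda(1/2)>0$ for large $i$. Near each of them $\omega(1)$ vanishes identically, so no error bound of any order holds.

Let $1\le p_0\le\infty$. For $\psi(t)=t^{1/p_0'}$, property $\mathrm E(p,1)$ therefore holds exactly when $p\ge p_0$. For $\psi(t)=t^{1/p_0'}/\log(e/t)$, it holds exactly when $p>p_0$.

## 4. Error Bounds with Prescribed Orders

We now show that Corollary 5 lists all the restrictions on the order function.

**Theorem 7.** *Let $\vartheta\colon(1,\infty)\to[0,1]$.*

(a) *$\vartheta$ is the order function of a system* (1) *satisfying* (H)*, with the endpoint residual, if and only if $p'(1-\vartheta(p))$ is nonincreasing.*

(b) *$\vartheta$ is the order function of such a system with bounded $F$ if and only if, in addition, $\vartheta(p)$ is nonincreasing and $p\vartheta(p)$ is nondecreasing.*

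*In both cases one can take $n=7$, $F$ Lipschitzian with convex values, and $S$ a linear subspace.*

We treat the two cases together. The construction uses a functional which can be increased by $\rho$ only through a pulse of a prescribed shape. Pulses of mass $\rho$ and width $\rho^c$ also appear in [3, Lemma 1], for a different purpose.

For $i\ge1$ split $[1/(i+1),1/i)$ into a left interval $I_i$ of length $\tau_i=4^{-i}$ and a right interval $J_i$ of length $\ell_i$. Since $4^i\ge2i(i+1)$, we have $\ell_i\ge1/(4i^2)$. Let $\mathcal U$ be the set of integrable functions $u\ge0$ which vanish outside $\bigcup_iI_i$. In case (b) we also require $u\le1$. Put

$$m_i(u)=\int_0^{1/i}u.$$

This is the value of $\int_0^tu$ for $t\in J_i$. Since $\sum_{l\ge i}\tau_l\le2\tau_i$,

$$m_i(u)\le2\tau_i^{1/p'}\|u\|_{L^p}. \tag{8}$$

Given $c>0$ and $0<\alpha\le1$, with $c\le1$ in case (b), define

$$T_i=\tfrac18\tau_i^{1/c},\qquad Q(u)=\sum_i\ell_i\big((m_i(u)-T_i)^+\big)^{1/\alpha},\qquad e(p)=\alpha\Big(1-\frac c{p'}\Big).$$

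**Lemma 8.** (i) *If $e(p)\ge0$, $u\in\mathcal U$ and $Q(u)\ge\rho>0$, then $\|u\|_{L^p}\ge\rho^{e(p)}/16$.*

(ii) *For every $\varepsilon\in(0,1)$ there is $\bar\rho\in(0,1)$ with the following property. If $u\in\mathcal U$, $\int u\le1/8$ and $0<\rho\le\bar\rho$, then some $\tilde u\in\mathcal U$ satisfies*

$$Q(\tilde u)=Q(u)+\rho,\qquad\|\tilde u-u\|_{L^p}\le\rho^{(1-\varepsilon)e(p)}\quad\text{for all }p\text{ with }e(p)\ge0.$$

*Proof.* (i) Since $\sum\ell_i<1$, there is $i$ with $m_i(u)-T_i\ge\rho^{1/\alpha}$. In particular $\tau_i\le(8m_i(u))^c$. By (8),

$$2\|u\|_{L^p}\ge8^{-c/p'}m_i(u)^{1-c/p'}\ge\tfrac18\rho^{e(p)}.$$

(ii) For small $\rho$ let $N$ be the largest index with $T_N^{1/\alpha}\ge4N^2\rho$. Then $N\to\infty$ as $\rho\to0$, and $T_{N+1}^{1/\alpha}<4(N+1)^2\rho$. As $(T_i)$ is a geometric sequence, it follows that

$$8T_N\le\rho^{(1-\varepsilon)\alpha} \tag{9}$$

for all sufficiently small $\rho$, independently of $u$ and $p$.

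In case (a) put $i=N$ and $h=2T_N\tau_N^{-1}\mathbf 1_{I_N}$.

In case (b) the control may already be saturated on $I_N$. Let $i$ be the largest index not exceeding $N$ for which $m_i(u)\le\tau_i/2$; the index $1$ has this property. Put $h=\lambda(1-u)\mathbf 1_{I_i}$, with $\lambda$ chosen so that $\int h=2T_N$. Since $\int_{I_i}(1-u)\ge\tau_i/2$ and $c\le1$, we have $\lambda\le4T_N/\tau_i\le1/2$. If $i<N$, maximality gives

$$m_i(u)\ge m_{i+1}(u)>\tau_i/8\ge T_i.$$

In both cases $u+h\in\mathcal U$, $\int h=2T_N$ and $m_i(u)-T_i\ge-T_N$. So adding $h$ raises $(m_i-T_i)^+$ by at least $T_N$, and it lowers no term of $Q$. Because $s\mapsto s^{1/\alpha}$ is superadditive,

$$Q(u+h)-Q(u)\ge\ell_iT_N^{1/\alpha}\ge\rho.$$

By continuity, $\tilde u=u+sh$ gives the required value for some $s\in(0,1]$.

Finally, $0\le h\le4T_N\tau_i^{-1}\mathbf 1_{I_i}$ and $\tau_i\ge\tau_N=(8T_N)^c$. Hence $\|h\|_{L^p}\le(8T_N)^{1-c/p'}$, and we conclude by (9). □

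*Proof of Theorem 7.* Necessity is contained in Corollary 5. The constant functions $1$ and $0$ are obtained with $F=\{0\}$ and, respectively, $S=\mathbb R^n\times\{0\}$ and $S=\{(0,0)\}$. We exclude them from now on. In case (b) the monotonicity assumptions then imply $\vartheta>0$ everywhere.

The system will contain countably many blocks, selected by a constant state variable. Block $j$ forces $\Theta(p_j)\le\vartheta(p_j)$ at one exponent $p_j$. It offers two ways of making a correction, one suited to smaller exponents and one to larger exponents.

*Step 1: the blocks.* Put $c(p)=p'(1-\vartheta(p))$ and $P=\{p:\vartheta(p)<1\}$. Since $c$ is monotone, $\vartheta$ has at most countably many discontinuities $d_1,d_2,\dots$. Choose a sequence $(p_j)$ in $P$ which is dense in $P$, contains every discontinuity lying in $P$, and takes each of its values infinitely often. Set

$$(c_j,\alpha_j)=\begin{cases}(1,\ p_j\vartheta(p_j))&\text{in case (b), if }p_j\vartheta(p_j)<1,\\(c(p_j),\ 1)&\text{otherwise.}\end{cases}$$

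In case (b) we have $c_j\le1$. Let $Q_j$ and $e_j$ be the functions associated with $(c_j,\alpha_j)$. The monotonicity of $p\vartheta(p)$ in the first line, and of $c(p)$ in the second, gives

$$e_j(p_j)=\vartheta(p_j),\qquad e_j(p)\ge\vartheta(p)\quad\text{for }p\le p_j. \tag{10}$$

Next we define a function $R_j$ of $\eta\in\mathbb R$ and $u\in\mathcal U$. In case (b) let

$$R_j(\eta,u)=\operatorname{sgn}(\eta)\,|\eta|^{1/\vartheta(p_j)}.$$

In case (a) choose $q_j\in(p_j,p_j+1/j]$ so that $(p_j,q_j)$ contains none of $d_1,\dots,d_j$. Then choose an index $i_j$ so large that

$$\mu_j:=\tau_{i_j}^{1/q_j'}\le\frac1j\,\tau_{i_j}^{1/p_j'}, \tag{11}$$

and let

$$R_j(\eta,u)=\ell_{i_j}\,\eta\,(\mu_j-m_{i_j}(u))^+.$$

*Step 2: the system.* The state is $x=(x_1,x_2,x_3,\eta,s,\zeta,\omega)$, and the dynamics are

$$\dot x_\nu=u_\nu,\quad u_\nu\in\mathcal U\quad(\nu=1,2,3),\qquad\dot\eta=\dot s=\dot\zeta=0,\qquad\dot\omega=g(t,x).$$

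The subspace $S$ is given by

$$x_1(0)=x_2(0)=x_3(0)=\omega(0)=0,\qquad\omega(1)=0.$$

Call a solution *normalized* if it satisfies the four initial conditions. Such a solution is determined by its *data* $(u_1,u_2,u_3,\eta,s,\zeta)$.

To define $g$, note that $x_\nu=m_i(u_\nu)$ on $J_i$ for a normalized solution. Therefore

$$Q_j(u_1)-Q_j(u_2)+R_j(\eta,u_3)=\int_0^1g_j(t,x(t))\,dt,$$

where $g_j$ is formed as follows. The term $Q_j(u_\nu)$ is represented by $\sum_i\mathbf 1_{J_i}(t)((x_\nu-T_i)^+)^{1/\alpha_j}$, with the thresholds $T_i$ belonging to $c_j$. The term $R_j$ is represented by itself in case (b), and by $\mathbf 1_{J_{i_j}}(t)\,\eta\,(\mu_j-x_3)^+$ in case (a). Let $B_j\ge1$ bound $|g_j|$ and its Lipschitz constant in $x$ on $[-1,1]^7$, uniformly in $t$.

Put $s_j=2^{-j}$, $\beta_j=s_j/(8B_j)$ and $\varepsilon_j=1/(j+1)$. Let $\bar\rho_j$ be given by Lemma 8(ii) for $Q_j$ and $\varepsilon_j$. Choose $\delta_j\in(0,s_j/8]$ so small that, for $0<\rho\le\delta_j$,

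$$\frac\rho{\beta_j}\le\rho^{1-\varepsilon_j}\le\bar\rho_j,\qquad\text{and in case (a) also}\quad\frac{2\rho}{\beta_j\ell_{i_j}\mu_j}\le\rho^{1-\varepsilon_j}. \tag{12}$$

Define

$$\chi_j(s)=\frac{(s_j/4-|s-s_j|)^+}{B_j},\qquad\delta(s)=\sum_j(\delta_j-|s-s_j|)^+,$$

$$D(s,\zeta)=\operatorname{sgn}(\zeta)\,(|\zeta|-\delta(s))^+,\qquad g(t,x)=D(s,\zeta)+\sum_j\chi_j(s)\,g_j(t,x).$$

The functions $\chi_j$ have disjoint supports, and each product $\chi_jg_j$ has Lipschitz constant at most $2$ on $[-1,1]^7$. So $g$ is bounded and Lipschitzian there, uniformly in $t$. It does not depend on $\omega$, and $g(t,0)=0$. We extend it to $\mathbb R^7$ by projecting onto the cube. The resulting $F$ is Lipschitzian, has closed convex values, satisfies (H), and is bounded in case (b).

For normalized solutions near $0$,

$$\omega(1)=D(s,\zeta)+\sum_j\chi_j(s)\big[Q_j(u_1)-Q_j(u_2)+R_j(\eta,u_3)\big]. \tag{13}$$

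The $W^{1,p}$ distance between two normalized solutions is equivalent to the distance between their data in $(L^p)^3\times\mathbb R^3$.

*Step 3: $\Theta\ge\vartheta$.* Fix $p$ and $0<\theta<\vartheta(p)$. Any solution can be normalized, keeping its data, by a change whose $W^{1,\infty}$ norm is at most a constant times the residual. So $\mathrm E(p,\theta)$ follows from this assertion: for some $r\in(0,1/8]$, if $x$ is normalized, $\|x\|_p\le r$ and $0<\rho\le r$, then $\omega(1)$ can be raised or lowered by exactly $\rho$ through a change of data of size at most $3\rho^\theta$.

If $\rho\ge\delta(s)$, we change $\zeta$. The function $D(s,\cdot)$ is onto and $|D(s,\zeta)-\zeta|\le\delta(s)$, so a change of at most $\rho+2\delta(s)\le3\rho$ suffices.

Otherwise there is $j$ with $|s-s_j|<\delta_j$ and $\rho<\delta_j$. By taking $r$ small we may suppose that $j$ is as large as we wish. Since $\chi_j(s)\ge\beta_j$, the $j$th bracket in (13) must be changed by an amount of modulus at most $\rho/\beta_j$. We distinguish three situations.

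- In case (b) with $p>p_j$, we change $\eta$. The inverse of $R_j$ is Hölder continuous of order $\vartheta(p_j)\ge\vartheta(p)$, with constant $2$. By (12) the cost is at most $2\rho^{(1-\varepsilon_j)\vartheta(p)}$.

- In case (a) with $p\ge q_j$, inequality (8) gives $m_{i_j}(u_3)\le2r\mu_j\le\mu_j/2$. Thus $R_j$ is linear in $\eta$ with slope at least $\ell_{i_j}\mu_j/2$. By (12), changing $\eta$ costs at most $\rho^{1-\varepsilon_j}$.

- For the remaining indices we increase $u_1$ or $u_2$, according to the sign required. By (12) and Lemma 8(ii), the cost is at most $\rho^{(1-\varepsilon_j)^2e_j(p)}$, provided $e_j(p)\ge0$.

If there are infinitely many indices of the third kind, then $\liminf e_j(p)\ge\vartheta(p)$ along them. For those with $p\le p_j$ this is (10). The others occur only in case (a) and satisfy $p_j<p<q_j$. If this happens infinitely often, then $p$ is a continuity point of $\vartheta$ by the choice of $q_j$, and $p_j\to p$ along these indices. Hence $e_j(p)=1-c(p_j)/p'\to\vartheta(p)$.

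In all three situations the cost is therefore at most $2\rho^\theta$ for large $j$. For small $r$ the modified solution stays in the region where (13) is valid. This proves the assertion.

*Step 4: $\Theta\le\vartheta$.* First let $p$ be one of the values of $(p_j)$, and suppose that $\mathrm E(p,\theta)$ holds with constants $\kappa,r$. For each $j$ with $p_j=p$, let $x^j$ be the normalized solution with

$$s=s_j,\qquad\eta=\zeta=0,\qquad u_1=u_2=0,$$

and with $u_3=0$ in case (b) and $u_3=2\mu_j\tau_{i_j}^{-1}\mathbf 1_{I_{i_j}}$ in case (a). Its component $\omega$ vanishes, and (11) gives $\|x^j\|_p\le s_j+2/j$. Fix such a $j$ with $\|x^j\|_p\le\min\{r,1/2\}$.

For small $\rho>0$ the error bound provides a normalized solution with $\omega(1)=\rho$ at distance at most $2\kappa\rho^\theta$ from $x^j$. When $\rho$ is small enough, this solution has $D(s,\zeta)=0$, and only the $j$th bracket contributes to (13). In case (a) it also has $m_{i_j}(u_3)\ge\mu_j$, so that $R_j=0$.

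Since $\chi_j\le1$ and $Q_j\ge0$, either $Q_j(u_1)\ge\rho/2$, or we are in case (b) and $R_j\ge\rho/2$. By Lemma 8(i) and (10), both alternatives give

$$2\kappa\rho^\theta\ge\tfrac1{16}(\rho/2)^{\vartheta(p)}.$$

Letting $\rho\to0$ yields $\theta\le\vartheta(p)$. Thus $\Theta(p_j)=\vartheta(p_j)$ for all $j$.

Any other $p\in P$ is a continuity point of $\vartheta$, and so is the limit of a decreasing sequence of values $p_j$. Along that sequence Corollary 5(i) gives

$$p'(1-\Theta(p))\ge c(p_j)\to c(p),$$

that is, $\Theta(p)\le\vartheta(p)$. Outside $P$ this inequality is trivial. □

## 5. Applications

### 5.1. State Constraints and Weak Sharp Minima

Theorem 3 uses no property of the residual other than (R), so it also applies to pointwise state constraints and to optimality. Let $\Omega\subset\mathbb R^n$ be a closed set containing $0$, let $\varphi$ be a Lipschitzian function on $\mathbb R^n\times\mathbb R^n$, and put

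$$f(x)=d\big((x(0),x(1)),S\big)+\max_td(x(t),\Omega)+\big(\varphi(x(0),x(1))-\varphi(0,0)\big)^+.$$

Let $\Sigma=\{x\in C:f(x)=0\}$. For $\varphi=0$ this is the feasible set of (1) under the constraint $x(t)\in\Omega$. If $0$ minimizes $\varphi(x(0),x(1))$ over that feasible set, then $\Sigma$ is the set of minimizers, and a linear error bound expresses their local weak sharpness. Taking $q=\infty$ and a one-point space $Y$ in Theorem 3 gives the following.

**Corollary 9.** *Assume* (H)*, and let $1<p<\infty$ and $1/p<\theta\le1$. Suppose that $d_p(x,\Sigma)\le\kappa f(x)^\theta$ for all $x\in C$ near $0$ in $W^{1,p}$. Then there is $K$ such that*

$$d_\infty(x,\Sigma)\le Kf(x)^{(p\theta-1)/(p-1)}$$

*for all $x\in C$ near $0$ in $W^{1,\infty}$.*

### 5.2. Local Controllability

We return to the endpoint residual. As in [4], system (1) is *locally controllable in $W^{1,p}$* if there is $K$ such that, for all small $y$, the set $G(y)$ contains an arc with $\|x\|_p\le K|y|$.

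Let $V$ be a closed subset of a Banach space. A functional $v^*$ is an *$\varepsilon$-normal* to $V$ at $v$ if

$$\limsup_{v'\to v,\ v'\in V}\frac{\langle v^*,v'-v\rangle}{\|v'-v\|}\le\varepsilon.$$

The limiting Fréchet normal cone $N_{\mathrm F}(V,\bar v)$ consists of the weak-star limits of sequences of $\varepsilon_i$-normals at points $v_i\to\bar v$ of $V$, with $\varepsilon_i\to0$. Let $\pi(x)=(x(0),x(1))$. For $1\le p<\infty$, the condition of [4, Theorem 19] is

$$\pi^*\big(N_{\mathrm F}(S,(0,0))\big)\cap-N_{\mathrm F}(C\cap W^{1,p},0)=\{0\}, \tag{$\mathrm N_p$}$$

where the second cone is computed in $W^{1,p}$. It is shown there that $(\mathrm N_p)$ implies local controllability in the same space.

**Theorem 10.** *Assume* (H)*, and suppose that $(\mathrm N_p)$ holds for some $p\in(1,\infty)$. Then $\mathrm E(q,1)$ holds for every $q\in[p,\infty]$. In particular, there is $K$ such that, for all small $y$, some $x\in G(y)$ satisfies*

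$$|x(0)|+\operatorname*{ess\,sup}_t|\dot x(t)|\le K|y|.$$

*The system is therefore locally controllable in $W^{1,q}$ for every $q\in[1,\infty]$.*

*Proof.* Apply [4, Theorem 7] to the closed sets $C\cap W^{1,p}$ and $S$ and the mapping $(x,y)\mapsto\pi(x)+(0,y)$. That theorem gives $\mathrm E(p,1)$ provided that no nonzero $\xi\in N_{\mathrm F}(S,(0,0))$ satisfies $-\pi^*\xi\in N_{\mathrm F}(C\cap W^{1,p},0)$. Since $\pi$ is onto, $\pi^*$ is injective, so this proviso follows from $(\mathrm N_p)$. Corollary 5(ii) now gives $\mathrm E(q,1)$ for $q\ge p$. For the remaining assertions take $q=\infty$ and $x=0$, and note that $f(0,y)\le|y|$. □

We close with three examples in which $F$ is bounded and independent of $x$. Identifying $W^{1,p}$ with $\mathbb R^n\times L^p$, we then have $C=\mathbb R^n\times V$, where $V$ is the set of measurable selections of $F$. Moreover $N_{\mathrm F}(C,0)=\{0\}\times N_{\mathrm F}(V,0)$.

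The first example shows that $p=1$ must be excluded from Theorem 10.

**Example 11.** Let $n=1$, $F=\{-1,0,1\}$ and $S=\{(0,0)\}$. If $v^*$ is an $\varepsilon$-normal to $V\subset L^1$ at $v$, then $|v^*|\le\varepsilon$ almost everywhere on $\{v=0\}$, as one sees by changing $v$ to $\pm1$ on small sets. If $v_i\to0$ in $V$, the measure of $\{v_i\ne0\}$ tends to $0$. Since weak-star convergent sequences are bounded, $N_{\mathrm F}(V,0)=\{0\}$, and $(\mathrm N_1)$ holds. However, every $x\in G(y)$ with $y\ne0$ has $\|x\|_p\ge|y|^{1/p}$. So local controllability fails for every $p>1$.

The next example shows that Theorem 10 cannot be obtained by transferring the condition $(\mathrm N_p)$ itself to larger exponents. It uses oscillating normals, whose effect on limiting normal cones in Lebesgue spaces was studied by Mehlitz and Wachsmuth [12].

**Example 12.** Let $1<p_0<\infty$, $\beta(t)=t^{-1/p_0'}$ and

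$$F(t)=\{v\in\mathbb R^2:|v|\le1,\ v_2\le\beta(t)|v_1|\},$$

with endpoint constraints $x(0)=0$ and $x_2(1)=0$. We claim that, for $1<p<\infty$, condition $(\mathrm N_p)$ holds exactly when $p\le p_0$. It fails if and only if $N_{\mathrm F}(V,0)$ contains one of the constant functions $(0,\pm1)$. We show that this happens if and only if $\beta\in L^{p'}$, that is, $p>p_0$.

Suppose $\beta\in L^{p'}$. Let $\sigma_i$ be the Rademacher functions, and put

$$v_i=\frac1{2i}(\sigma_i/\beta,\,1)\in V,\qquad v_i^*=(-\sigma_i\beta,\,1).$$

For $v\in V$ we have $v_i^*\cdot(v-v_i)\le0$ outside the set $Z=\{|v-v_i|\ge1/(2i\beta)\}$. Hence

$$\langle v_i^*,v-v_i\rangle\le\|v_i^*\mathbf 1_Z\|_{L^{p'}}\|v-v_i\|_{L^p}.$$

The measure of $Z$ tends to $0$ as $v\to v_i$, so $v_i^*$ is a $0$-normal at $v_i$. Since $v_i\to0$ and $v_i^*\to(0,1)$ weakly, we get $(0,1)\in N_{\mathrm F}(V,0)$.

Conversely, suppose that $\varepsilon_i$-normals $v_i^*$ at points $v_i\to0$, with $\varepsilon_i\to0$, converge weakly to $(0,\pm1)$. Let $B$ bound their norms, and put $Z_i=\{|v_i|\le1/2\}$. Let $\sigma_i$ now be the sign of the first component of $v_i$, taken to be $1$ where that component vanishes. For bounded $\phi\ge0$, the function $v_i+\lambda\phi\mathbf 1_{Z_i}(\sigma_i/\beta,\pm1)$ belongs to $V$ for small $\lambda>0$. Therefore

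$$\pm\int_{Z_i}\phi\,v^*_{i,2}\le B\|\phi/\beta\|_{L^p}+2\varepsilon_i\|\phi\|_{L^p}.$$

In the limit, $\int\phi\le B\|\phi/\beta\|_{L^p}$. Taking $\phi=\beta^{p'}\mathbf 1_{\{\beta\le N\}}$ and letting $N\to\infty$ gives $\beta\in L^{p'}$.

Finally, local controllability alone does not pass to larger exponents.

**Example 13.** Let $1\le p_0<\infty$, $F=\{(0,0),(0,1)\}$ and $S=C_0\times\{0\}$, where

$$C_0=\mathbb R^2\setminus\{\xi:0<\xi_2<|\xi_1|^{p_0}\}.$$

An arc in $G(y)$ must end at $\xi=-y$. If $\xi\in C_0$, a constant arc will do. Otherwise the velocity $(0,1)$ must be used for a time at least $\xi_2$, and for small $y$ the least norm in $G(y)$ is $|\xi_1|+\xi_2^{1/p}$. Thus the system is locally controllable in $W^{1,p}$ exactly when $p\le p_0$. So it is essential in Theorem 3 that the estimate hold at the neighboring trajectories as well as at the reference one.
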